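# Intermediate Performance of Rateless Codes with Small Decoder Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract*— An iterative decoder stores the coded symbols it cannot yet use, and a real-time receiver may have little room for them. We consider any code on $k$ inputs, linear or not, with i.i.d. packets of $o(k)$ symbols. The decoder may consult the inputs it has recovered, but keeps only $o(k)$ other symbols and has vanishing error probability. We assume that the alphabet grows with $k$, or that the packet headers determine which inputs are recovered.

In this setting we *(a)* characterize all achievable performance curves, and *(b)* show that the largest expected fraction recoverable from $rk$ symbols is $1-e^{-r}$ for $r\le 1$ and $1-(2-\sqrt r)^2/e$ for $1\le r\le 4$. Full recovery thus takes $(4-o(1))k$ symbols, and an explicit LT code attains this with no buffer. Our other matching codes use packets whose length grows, arbitrarily slowly. For error-free decoders whose recovered set is determined by the headers, we also show that *(c)* a buffer of $\beta k$ symbols gains $\Theta(\sqrt\beta)$ as $\beta\to0$, at each $r\in(1,4)$.

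## I. INTRODUCTION

A rateless encoder [1, 2] produces independent, identically distributed outputs from $k$ inputs. Sanghavi [3] asked what fraction $z$ of the inputs can be recovered from $rk$ outputs. For LT codes under iterative decoding he found the optimum for $z\le\frac23$, and gave close bounds beyond that point. His motivating example was a broadcast stream, decoded in real time with limited buffering by users who receive different numbers of outputs.

How far can these results be improved by leaving LT codes and iterative decoding? If storage is free and $r\le1$ is known, the answer is immediate: encoding only $rk$ of the inputs gives $z=r$. But this scheme, like the designs of [3] for $z>\frac12$, stores a linear number of unresolved outputs. In this paper we take the buffering constraint as part of the problem, and optimize over the code and the decoder.

The main results, under the assumptions of Section III, are the following.

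- With a buffer of $o(k)$ symbols, a curve $z(r)$ is achievable if and only if $1-z(r)$ lies above a nonincreasing log-concave function $v$ with $v(0)=1$ and $\int (v')^2/v\le1$ (Theorem 1). This describes all the tradeoffs among users who share one code. Table I gives the optimum at a single $r$.
- With one symbol per output, no buffer, and an error-free decoder whose recovered set is determined by the headers, the least expected number of outputs for full recovery is exactly $(\sum_{j\le k}j^{-1/2})^2$, for every $k$ (Theorem 2).
- For the same kind of decoder, with packets of $o(k)$ symbols, a buffer of $\beta k$ symbols improves the optimum by $O(\sqrt\beta)$ at each $r<4$. This order is attained for $1<r<4$ (Theorem 3).

| Load $r$ | Best $z$ with buffer $o(k)$ | Attained with no buffer by |
|---|---|---|
| $0\le r\le1$ | $1-e^{-r}$ | uncoded inputs |
| $1<r<4$ | $1-(2-\sqrt r)^2/e$ | linear codes with growing packet length |
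| $r\ge4$ | $1$ | an LT code with limiting generating function $1-\sqrt{1-t}$ |

Table I. **The optimum at a single load.** Uncoded transmission, shown in [3] to be the best LT code for $r\le\log2$, is best among all codes for $r\le 1$ when the buffer is sublinear. At $r=\frac34\log3$, where [3] recovers $\frac23$ of the inputs, the limit is about $0.561$.

Section II reviews earlier work and Section III sets up the problem. Section IV contains the theorems and their proofs, and Section V discusses what remains open.

## II. BACKGROUND: DECODING WITH LITTLE MEMORY

An LT output is the sum of $d$ uniformly chosen inputs, where $d$ is drawn from a degree distribution. Its value reveals an input once exactly one of the summands is unknown. The iterative decoder waits for this to happen. A decoder with no buffer must use the output on arrival or lose it.

Decoders of the second kind were studied by Beimel, Dolev and Singer [4], whose encoder adjusts the degree using feedback. They also appear in the analysis of growth codes [5], where the degree follows a schedule. In neither case are the outputs identically distributed. Li and Soljanin [6] extended the linear program of [3] to several classes of users, some of whom keep only degree-one outputs. We know of no earlier bound of the present kind that covers all i.i.d. encoders.

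The closest proof technique is that of Gupta, Guruswami and Singhal [7], who study adversarial errors and a small-space decoder with a write-only output tape. Their Lemma 6.2 replays one block of the stream from several memory states, and bounds the union of the resulting outputs by an entropy count. Our Lemma 3 uses the same idea. The difference is that our decoder can read its past output, so its state has linear size, and the count must avoid paying for that state.

Our uses of the Cauchy–Schwarz inequality resemble the one by which Hofmeister, Bitar and Yaakobi [8] bound the mean recovery time of LT codes.

## III. PROBLEM STATEMENT: REAL-TIME PERFORMANCE

The input $X$ is uniform on $\Sigma^k$, where $|\Sigma|=q\ge2$ may depend on $k$. Logarithms are natural unless a base is shown.

**Encoding:** A code with packet length $L$ is a distribution on maps $f:\Sigma^k\to\Sigma^L$. The $t$-th received packet consists of a *header* $f_t$ and a *payload* $f_t(X)$. The headers are i.i.d. and independent of $X$. They may carry extra random labels, which allows for randomized decoders. A fixed pre-code can be absorbed in $f$. The codes of [3] have $L=1$.

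**Decoding:** The decoder holds a *table* and a *buffer*. The table consists of a set $S\subseteq[k]$ of recovered indices, initially empty, and a value for each of them. The buffer is a word $M\in\Sigma^B$, initially fixed. When a packet arrives, the new table and buffer are arbitrary functions of the old ones, the new payload, and all headers so far. Table entries are never changed or removed. Computation and the storage of headers are free.

The *load* is $r$ when $\lfloor rk/L\rfloor$ packets have arrived. We write $z_k(r)$ for the expectation of $|S|/k$ at load $r$.

A decoder is *value-blind* if $S$ is always a function of the headers alone. Peeling and Gaussian elimination are value-blind under any header-based rule for discarding equations. A sequence of codes and decoders, indexed by $k$, is a *real-time scheme* if

1. $L=o(k)$ and $B=o(k)$;
2. at each fixed load, the probability that the table has a wrong value tends to zero;
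3. the decoders are value-blind, or $q\to\infty$.

The third condition keeps the decoder from using its choice of $S$ as a second buffer of linear size. A scheme *achieves* a function $z:[0,\infty)\to[0,1]$ if $\liminf_k z_k(r)\ge z(r)$ for every $r$.

Our answer is expressed through the class $\mathcal V$ of continuous, nonincreasing, log-concave functions $v:[0,\infty)\to[0,1]$ with $v(0)=1$ and Fisher information
$$F(v)=\int_{\{v>0\}}\frac{v'(r)^2}{v(r)}\,dr\le1 .$$

It is convenient to describe such a function by its rate of decay. A *profile* is a nonincreasing function $a:(0,1)\to(0,\infty)$ such that $\int_0^1a\le1$ and
$$t_a(x)=\int_x^1\frac{dy}{y\,a(y)}$$
is finite for $x>0$. Let $v_a$ be the inverse function of $t_a$, extended by zero if $t_a(0+)<\infty$.

*Lemma 1:* Every $v_a$ belongs to $\mathcal V$. Every $v\in\mathcal V$ satisfies $v\ge v_a$ for some profile $a$.

*Proof:* Where $v_a>0$ we have $(-\log v_a)'=a(v_a)$ almost everywhere. This is nondecreasing, so $v_a$ is log-concave. Also $F(v_a)=\int a(v_a)(-v_a')=\int_0^1a$.

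Now let $v\in\mathcal V$. If $v\equiv1$ any profile will do. Otherwise let $r_0=\max\{r:v(r)=1\}$. By log-concavity, $v$ tends to zero and $-\log v$ has a positive, nondecreasing right derivative wherever $0<v<1$. Define $a(v(r))$ to be this derivative. Changing variables gives $\int_0^1a=F(v)$ and $t_a(v(r))=r-r_0$. Hence $v(r)=v_a((r-r_0)^+)\ge v_a(r)$. ∎

*Lemma 2:* The minimum of $v(r)$ over $v\in\mathcal V$ is
$$u(r)=\begin{cases}e^{-r}&0\le r\le1,\\ (2-\sqrt r)^2/e&1\le r\le4,\\ 0&r\ge4.\end{cases}$$

*Proof:* Fix $x\in(0,1)$. Put $s=\min\{1,ex\}$, $\kappa=\log(s/x)$ and $w(y)=\max\{1,s/y\}$. We claim that every nonincreasing $a\ge0$ satisfies
$$\int_x^1aw\le\kappa\int_0^1a .$$
It suffices to check this when $a$ is the indicator of $(0,y_0)$ with $y_0>x$. If $y_0\le s$, the claim reads $s\log(y_0/x)\le\kappa y_0$, which holds because $\log(y/x)/y$ increases on $[x,ex]$. If $y_0>s$, then $\kappa=1$ and both sides equal $y_0$.

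By Cauchy–Schwarz, every profile therefore has
$$t_a(x)\ \ge\ \frac1\kappa\Big(\int_x^1\sqrt{w(y)/y}\,dy\Big)^2=\frac{(\kappa\sqrt s+2-2\sqrt s)^2}{\kappa}.$$
The right side is $\log(1/x)$ for $x\ge1/e$ and $(2-\sqrt{ex})^2$ for $x\le1/e$. This is the inverse function of $u$. So $v_a\ge u$, and Lemma 1 gives the lower bound.

For $0\le s\le1$ consider the profile
$$a_s(y)=\frac1{(2-\sqrt s)\sqrt{\max\{y,s\}}}.\tag{1}$$
It has integral one, and $t_{a_s}(s/e)=(2-\sqrt s)^2$. Thus $s=(2-\sqrt r)^2$ attains the bound for $1\le r\le4$. The choices $s=1$ and $s=0$ attain it for $r\le1$ and $r\ge4$. ∎

## IV. RESULTS

*Theorem 1:* A function $z$ is achieved by a real-time scheme if and only if $z\le1-v$ for some $v\in\mathcal V$. In particular, the largest fraction achievable at load $r$ is $1-u(r)$.

Every such $z$ is achieved by linear codes with error-free, value-blind decoders and $B=0$. This holds over any finite field and for any packet lengths with $L\to\infty$ and $L=o(k)$.

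We begin with the outer bound. Group the packets into $J$ consecutive *windows* of $n$ packets each, and let $\tau=nL/k$. Let $S_j$ and $M_j$ be the recovered set and the buffer after window $j$. Let $\mathcal G_j$ be the $\sigma$-field generated by $X$ and the headers of the first $j$ windows. The *hazard* of input $i$ in window $j$ is
$$p_{i,j}=\Pr(i\in S_j\setminus S_{j-1}\mid\mathcal G_{j-1}).$$

One window has only $nL$ symbols, so we expect $\sum_ip_{i,j}$ to be at most about $nL$. The next lemma says much more: the bound survives when each input is counted at the time of its own largest hazard.

*Lemma 3:* Let $\epsilon$ be the probability that the table has a wrong value after $J$ windows. Let $\gamma=0$ if the decoder is value-blind, and $\gamma=k\log_q(2J+2)$ otherwise. Then
$$E\sum_i\max_{j\le J}p_{i,j}\ \le\ nL+JB+\gamma+2+(J+1)\epsilon k .$$
For an error-free, value-blind decoder the right side can be replaced by $nL+JB$.

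*Proof:* Draw one extra window, with independent headers and the same $X$, and call its payload $Y$. *Replay $j$* starts from the actual state after window $j-1$ and feeds the decoder the extra window in place of window $j$. Let $U_j$ be the set of indices newly recovered in this replay, and let $U=\bigcup_{j\le J}U_j$. Since $\Pr(i\in U_j\mid\mathcal G_J)=p_{i,j}$, we have
$$\Pr(i\in U\mid\mathcal G_J)\ge\max_{j\le J}p_{i,j}.\tag{2}$$
It remains to bound $E|U|$.

Let $G$ be the event that neither the actual run nor any replay makes an error. Replay $j$, together with the windows before it, is distributed as an actual run of $j$ windows. So $\Pr(G^c)\le(J+1)\epsilon$.

Fix all headers. We claim that on $G$ the following data determine $X$:

*(i)* $Y$ and $M_0,\dots,M_{J-1}$;

*(ii)* the index sets $U,S_1,\dots,S_J$;

*(iii)* the values $X_i$ for $i\notin U$.

We show by induction that they determine $X$ on $S_j\cup U_1\cup\dots\cup U_j$. This is trivial for $j=0$. If it holds for $j-1$, we know the whole decoder state after window $j-1$. We can therefore carry out replay $j$ and obtain $X$ on $U_j$. Now take $i\in S_j$. If $i\notin U$, its value is in (iii). Otherwise $i\in U_l$ for some $l$. Since $U_l$ is disjoint from $S_{l-1}$, we must have $l\le j$, so $X_i$ is already known. This completes the induction, and $j=J$ proves the claim.

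Item (ii) takes at most $q^\gamma$ values. Put $A=nL+JB+\gamma$. Counting the possible data gives $\Pr(G,\ |U|\ge y)\le q^{A-y}$ for every real $y$. Thus $E[|U|1_G]\le A+1/\log q\le A+2$, and the first statement follows.

For an error-free, value-blind decoder the headers fix $U$. The same count then gives $q^k\le q^{nL+JB+k-|U|}$, that is,
$$|U|\le nL+JB\quad\text{almost surely.}\tag{3}$$
This proves the second statement. ∎

Let $\iota$ be an independent uniform index, and adjoin it to every $\mathcal G_j$. Write
$$N_j=1\{\iota\notin S_j\},\qquad p_j=p_{\iota,j},\qquad h_j=\max_{l\le j}p_l,\qquad h_0=0 .$$
Lemma 3 bounds $Eh_J$. We next show that, for a given value of $Eh_J$, nothing is gained from hazards that are random, unequal, or decreasing in time.

*Lemma 4:* There are numbers $0\le c_1\le\dots\le c_J\le1$ such that $v_j=\prod_{l\le j}(1-c_l)$ satisfies $v_j\le EN_j$ for all $j\le J$, and
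$$\sum_{j=1}^Jv_{j-1}c_j^2\le Eh_J .$$

*Proof:* Define weights by $\omega_0=1$ and
$$\omega_j=\omega_{j-1}N_j\,\frac{1-h_j}{1-p_j},$$
with $\omega_j=0$ if $p_j=1$. Then $0\le\omega_j\le N_j$. Since $h_j$ and $p_j$ are $\mathcal G_{j-1}$-measurable, $E[\omega_j\mid\mathcal G_{j-1}]=\omega_{j-1}(1-h_j)$.

Let $g_j=E\omega_j$, $b_0=0$, and $b_j=E[\omega_{j-1}h_j]/g_{j-1}$, with $b_j=1$ if $g_{j-1}=0$. Then $g_j=g_{j-1}(1-b_j)$. By Jensen's inequality,
$$E[\omega_jh_j]=E[\omega_{j-1}h_j(1-h_j)]\le g_{j-1}b_j(1-b_j)=g_jb_j .$$
The resulting bound also holds for $j=0$. Since $h_{j+1}\ge h_j$ and $\omega_j\le1$, it follows that
$$g_jb_{j+1}=E[\omega_jh_{j+1}]\le g_jb_j+E[h_{j+1}-h_j].$$

Set $c_j=\max_{l\le j}b_l$. Then $v_j\le g_j\le EN_j$, and
$$v_j(c_{j+1}-c_j)\le g_j(b_{j+1}-b_j)^+\le E[h_{j+1}-h_j].$$
Sum over $0\le j<J$. Summation by parts turns the left side into $\sum_{j=1}^Jv_{j-1}c_j^2+v_Jc_J$. ∎

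*Proof of the outer bound in Theorem 1:* Consider a real-time scheme achieving $z$. For an integer $m$ take $n=\lceil k/(mL)\rceil$ and $J=m^2$. As $k\to\infty$ we have $\tau\to1/m$, and Lemma 3 gives $Eh_J\le\tau+o(1)$. Choose $k=k_m\ge m$ so large that $\tau\le2/m$ and $Eh_J\le(1+1/m)\tau$.

Take the $v_j$ of Lemma 4. Let $V_m$ interpolate linearly between the values $V_m(j\tau)=v_j$, and be constant beyond $J\tau\ge m$. Omitting terms with $v_{j-1}=0$, we have
$$\sum_j\frac{(v_{j-1}-v_j)^2}{\tau v_{j-1}}\le1+\frac1m .\tag{4}$$
In particular $\int(V_m')^2\le2$, so the $V_m$ are equicontinuous. A subsequence converges locally uniformly to a continuous nonincreasing $v$ with $v(0)=1$. Since $c_j$ is nondecreasing, $v_{j-l}v_{j+l}\le v_j^2$. This passes to the limit, so $v$ is log-concave.

Fix $\eta>0$. By (4), $v_{j-1}-v_j\le\sqrt{2\tau}$. So for large $m$ we have $V_m+\eta\ge v_{j-1}$ throughout window $j$, and
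$$4\int\Big(\big(\sqrt{V_m+\eta}\big)'\Big)^2=\int\frac{(V_m')^2}{V_m+\eta}\le1+\frac1m .$$
The $L^2$ norm of the derivative is lower semicontinuous under locally uniform convergence. Hence $\int(v')^2/(v+\eta)\le1$. Letting $\eta\to0$ shows that $v\in\mathcal V$.

Finally, $1-z_{k_m}(r)\ge v_{\lceil r/\tau\rceil}$, which tends to $v(r)$ along the subsequence. Thus $z(r)\le1-v(r)$. ∎

We now design codes that meet this bound. We want a packet that is useless while the unrecovered fraction is above a chosen threshold $s$, and yields almost $L$ inputs when the fraction reaches $s$.

Let $\Sigma$ be a field, let $0<\epsilon<\frac14$, and let $\mu$ be a probability measure on $(0,1]$. The *threshold code* generates a packet as follows. It draws $s$ from $\mu$, and selects each input independently with probability $\min\{1,(1-\epsilon)L/(sk)\}$. It then sends $L$ independent, uniformly random linear combinations of the selected inputs.

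The decoder subtracts the inputs in its table. If the remaining system has full column rank it solves the system, and otherwise it drops the packet. A packet recovers at most $L$ inputs.

*Lemma 5:* There is an $L_0(\epsilon)$ with the following property. Suppose that $L_0(\epsilon)\le L\le sk$, and that $xk$ inputs are unrecovered, where $x\le(1+\epsilon)s$. Then a fresh packet of threshold $s$ recovers at least $(1-\epsilon)^2Lx/s$ inputs in expectation.

*Proof:* A given unrecovered input is selected with probability $(1-\epsilon)L/(sk)$. Conditioned on this, the number $d$ of unknowns has mean at most $1+(1-\epsilon^2)L$ and variance at most $L$. By Chebyshev's inequality, $d\le(1-\epsilon^2/2)L$ except with probability $O(\epsilon^{-4}/L)$. A uniform $L\times d$ matrix has rank less than $d$ with probability at most $q^{d-L}$. So for large $L$ the conditional probability of recovery is at least $1-\epsilon$. Now sum over the $xk$ inputs. ∎

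*Proof of the inner bound in Theorem 1:* By Lemma 1 it suffices to achieve $1-v_a$. Scaling $a$ up only lowers $v_a$, so assume $\int a=1$. Let $\tilde a$ be the left-continuous version of $(1-\epsilon)a+\epsilon$ on $(0,1]$. Since $\tilde a$ is nonincreasing, there is a measure $\mu$ with
$$\tilde a(x)=\int_{[x,1]}\frac{\mu(ds)}s .\tag{5}$$
Its total mass is $\int\tilde a=1$. We use the threshold code for $\mu$.

Suppose that the unrecovered fraction is $x\ge\epsilon$, and let $\Delta$ be the number of inputs recovered by the next packet. For large $k$, Lemma 5 gives
$$E\Delta\ \ge\ (1-\epsilon)^2Lx\,\tilde a\Big(\frac x{1+\epsilon}\Big)\ \ge\ (1-\epsilon)^2Lx\,\tilde a(x-L/k).$$
The packet increases $t_{\tilde a}(x)$ by at least $\Delta/(kx\,\tilde a(x-L/k))$ and at most $2L/(k\epsilon^2)$. The conditional mean of the increase is therefore at least $(1-\epsilon)^2L/k$.

Sum these increases up to load $r>0$, stopping if $x$ falls below $\epsilon$. The martingale part of the sum has variance $O(L/k)=o(1)$. So with probability tending to one, either $x<\epsilon$ or $t_{\tilde a}(x)>(1-\epsilon)^3r$. Since $t_a\ge(1-\epsilon)t_{\tilde a}$, we obtain
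$$\liminf_kz_k(r)\ge1-v_a\big((1-\epsilon)^4r\big)-\epsilon .$$
Letting $\epsilon\to0$ slowly with $k$ achieves $1-v_a(r)$ at all rational $r$. Monotonicity of $z_k$ and continuity of $v_a$ extend this to all $r$. ∎

For full recovery long packets are unnecessary, and the optimum can be found at every block length. Let $\sigma_k=\sum_{j=1}^kj^{-1/2}$, so that $\sigma_k^2=4k-O(\sqrt k)$.

*Theorem 2:* Let $L=1$ and $B=0$. For every code and every error-free, value-blind decoder, the number $T$ of outputs needed to recover all inputs satisfies $ET\ge\sigma_k^2$. Equality holds for the LT code with degree distribution
$$P_k(d)=\frac1{\sigma_k\sqrt\pi}\binom kd\int_0^\infty y^{-1/2}e^{-ky}(e^y-1)^{d-1}\,dy,\qquad1\le d\le k,$$
and the decoder that uses an output exactly when one of its summands is unknown. For this code $\operatorname{Var}T=O(k\log k)$.

*Proof:* Use windows of one output. By (3), each output recovers at most one input. Each input is recovered at most once, so Lemma 3, with $J\to\infty$, gives
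$$E\sum_t\sum_ip_{i,t}^2=E\sum_i\sum_tp_{i,t}\,1\{i\in S_t\setminus S_{t-1}\}\le E\sum_i\sup_tp_{i,t}\le1 .$$
Assume $ET<\infty$ and let $R_t=k-|S_{t-1}|$. At the successful steps $R_t$ takes each of the values $k,\dots,1$ once. At most $R_t$ of the $p_{i,t}$ are nonzero. Two applications of Cauchy–Schwarz now give
$$\sigma_k=E\sum_{t\le T}R_t^{-1/2}\sum_ip_{i,t}\le E\sum_{t\le T}\Big(\sum_ip_{i,t}^2\Big)^{1/2}\le\sqrt{ET}.$$

For the construction, the binomial theorem shows that for $1\le j\le k$,
$$\sum_dP_k(d)\frac{\binom{k-j}{d-1}}{\binom kd}=\frac1{\sigma_k\sqrt\pi}\int_0^\infty y^{-1/2}e^{-jy}\,dy=\frac1{\sigma_k\sqrt j}.\tag{6}$$
Since $\sum_j\binom{k-j}{d-1}=\binom kd$, summing over $j$ shows that $P_k$ is a probability distribution.

When $j$ inputs are unknown, (6) is the probability that the next output recovers a specified one of them. So $T$ is a sum of independent geometric variables with success probabilities $\sqrt j/\sigma_k$. Its mean is $\sigma_k^2$, and its variance is at most $\sigma_k^2\sum_j1/j$. ∎

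*Remark:* For fixed $d$ we have $P_k(d)\to\Gamma(d-\frac12)/(2\sqrt\pi\,d!)$. This is the Sibuya distribution $\frac12,\frac18,\frac1{16},\dots$, with generating function $1-\sqrt{1-t}$. Partial sums of the same geometric variables show that the code achieves $z(r)=1-(1-r/4)^2$ on $[0,4]$.

Finally we ask how much a small linear buffer helps. Let $Z(r,\beta)$ be the supremum of $\limsup_kz_k(r)$ over all codes with $L=o(k)$ and all error-free, value-blind decoders with $B\le\beta k$.

*Theorem 3:* For each $r\in(0,4)$ there is a constant $C_r$ such that
$$Z(r,\beta)\le1-u(r)+C_r\sqrt\beta\quad\text{for all }\beta>0 .$$
For each $r\in(1,4)$ there is a constant $C'_r>0$ such that $Z(r,\beta)\ge1-u(r)+C_r'\sqrt\beta$ for all small enough $\beta$.

*Proof of the upper bound:* We may assume that $\beta$ is small. Take $J=\lceil\beta^{-1/2}\rceil$ and $n=\lceil rk/(JL)\rceil$. Then $\tau\to r/J$ and $1-z_k(r)\ge EN_J$.

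We first sharpen Lemma 3. Fix the headers of the actual run. Order the inputs by the window in which they are recovered, with unrecovered inputs last. Let $W=(M_0,\dots,M_{J-1})$. With entropies in base $q$, put $w_i=H(X_i\mid W,X_{<i})\in[0,1]$. Then $\sum_iw_i=H(X\mid W)\ge k-JB$.

Now fix the extra headers as well, which does not affect the $w_i$. If $i\in U_j$, then all of $S_{j-1}$ precedes $i$. So $X_i$ is a function of $(Y,W,X_{<i})$, and
$$nL\ge I(X;Y\mid W)=\sum_iI(X_i;Y\mid W,X_{<i})\ge\sum_{i\in U}w_i .$$
Averaging over the headers and using (2) gives $E[w_\iota h_J]\le\tau$. Let $\phi(h)=\min\{h/\tau,K\}$, for a constant $K$ chosen below. Since $\phi(h)\le wh/\tau+(1-w)K$ for $w\in[0,1]$,
$$E\phi(h_J)\le1+KJ\beta .\tag{7}$$

Put $\rho=J\tau/(1-K\tau)$ and $\lambda=-\rho u'(\rho)$. The function $u$ is convex and continuously differentiable. The quantity $1+u(\rho)/\lambda$ equals $1+1/\rho$ for $\rho\le1$ and $2/\sqrt\rho$ for $1\le\rho<4$, and both are less than $4/\rho$. We can therefore choose $K=K(r)$ so that
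$$\frac4{\rho+4/K}\ge1+\frac{u(\rho)}\lambda\tag{8}$$
for all $\rho$ near $r$. This applies for small $\beta$ and large $k$, because then $\rho=r+O(\sqrt\beta)$.

We claim that
$$E[N_J+\lambda\phi(h_J)]\ge u(\rho)+\lambda .\tag{9}$$
Define $\Phi_J=1+\lambda\phi$ and
$$\Phi_{j-1}(h)=\min_{h\le c\le1}\{c\lambda\phi(c)+(1-c)\Phi_j(c)\}.$$
By induction $\Phi_j\ge\lambda\phi$. Since $p_j\le h_j$ and $h_{j-1}\le h_j$, the process $N_j\Phi_j(h_j)+(1-N_j)\lambda\phi(h_j)$ is a submartingale. So the left side of (9) is at least $\Phi_0(0)$.

Unrolling the minima gives numbers $0=c_0\le c_1\le\dots\le c_J\le1$ with $\Phi_0(0)=v_J+\lambda m$, where
$$v_j=\prod_{l\le j}(1-c_l),\qquad m=\sum_{j=1}^J(v_{j-1}-v_j)\phi(c_j)+v_J\phi(c_J).$$

Suppose first that $c_J\le K\tau$. Let $V(0)=1$, and let $-\log V$ have slope $\alpha_j=-\log(1-c_j)/\tau$ on window $j$ and slope $\alpha_J$ afterwards. Then $V$ is log-concave and $V(J\tau)=v_J$. Since $\alpha_j\le\phi(c_j)/(1-K\tau)$,
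$$F(V)=\sum_j\alpha_j(v_{j-1}-v_j)+\alpha_Jv_J\le\frac m{1-K\tau}.$$
Rescaling the load and applying Lemma 2 gives $v_J\ge u(m\rho)$. By convexity, $u(m\rho)\ge u(\rho)-\lambda(m-1)$. This gives (9).

Otherwise, let $\ell<J$ be the last index with $c_\ell\le K\tau$. For $1\le j\le\ell$ we have $v_{j-1}c_j^2\ge4(1-K\tau)(\sqrt{v_{j-1}}-\sqrt{v_j})^2$. By Cauchy–Schwarz,
$$m=\frac1\tau\sum_{j=1}^{\ell}v_{j-1}c_j^2+Kv_\ell\ \ge\ \frac{4(1-\sqrt{v_\ell})^2}\rho+Kv_\ell\ \ge\ \frac4{\rho+4/K}.$$
Now (8) gives (9) in this case too.

Combining (7) and (9), we get $EN_J\ge u(\rho)-\lambda KJ\beta=u(r)-O(\sqrt\beta)$. ∎

*Proof of the lower bound:* The idea is to store packets whose threshold is about to be reached. All constants below depend only on $r$.

Let $s=(2-\sqrt r)^2\in(0,1)$, let $a=a_s$ be the profile (1), and let $x^*=s/e=u(r)$. Put $D=\lceil\beta^{-1/2}\rceil$, $\delta=(1-s)/D$ and $s_j=1-j\delta$. Form $\hat a$ by replacing $a$ with its average on each interval $(s_j,s_{j-1}]$, $1\le j\le D$. On $[s,1]$ we have
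$$\frac1{\hat a}=\frac1a-\frac{\hat a-a}{a^2}+O(\delta^2),$$
and $y\,a(y)^2$ is constant there. The first-order term therefore contributes nothing to $t_{\hat a}(x^*)$, so $t_{\hat a}(x^*)=r+O(\delta^2)$.

Use the threshold code with $\epsilon=\delta^2$ and the measure $\mu$ that represents $\hat a$ as in (5). This measure is supported on $s_0,\dots,s_D$. The slope of $a$ is bounded away from zero on $(s,1)$, so $\mu\{s_j\}\ge4\theta\delta$ for a constant $\theta\in(0,\frac14)$.

*Stage $j$* is the period in which the unrecovered fraction $x$ lies in $(s_j,s_{j-1}]$. The decoder always processes on arrival the packets with threshold at least $x$. During stage $j$ it also stores the first $\lfloor\theta\delta^2k/L\rfloor$ packets of threshold $s_j$, and it processes them one at a time when the stage ends. All other packets are dropped. The buffer never holds more than $\theta\delta^2k\le\beta k$ symbols.

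We follow $t_{\hat a}(x)$ up to load $r$, stopping with success if $x<x^*/2$. A packet that recovers $\Delta$ inputs increases it by at least $\Delta/(kx\hat a(x))$. The only exceptions are the at most $D$ packets that cross some $s_j$, which cause a total error of $o(1)$. By Lemma 5 and the martingale estimate used above, the packets processed on arrival contribute at least $(1-\epsilon)^2r-o(1)$ with high probability. For small $\delta$ this exceeds $t_{\hat a}(s)$, so all $D$ stages are completed.

Each packet recovers at most $L$ inputs, so at least $\delta k/(2L)$ packets arrive during each stage. With high probability the quota of stored packets is therefore filled in every stage.

Until a stored packet is processed, only its threshold has affected the run, so Lemma 5 applies to it. At that time $s_j/2\le x\le s_j$, and the packet recovers at least $L/4$ inputs in expectation. Since $1/(x\hat a(x))\ge\sqrt s$, the stored packets contribute at least $D\sqrt s\,\theta\delta^2/4-o(1)=\Omega(\delta)$ with high probability.

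Hence, unless we have stopped, $t_{\hat a}(x)\ge t_{\hat a}(x^*)+\Omega(\delta)$ at load $r$. Since $\hat a\ge\frac12$, the function $t_{\hat a}$ is Lipschitz on $[x^*/2,1]$, uniformly in $\delta$. So with high probability $x\le x^*-\Omega(\delta)=u(r)-\Omega(\sqrt\beta)$. ∎

## V. DISCUSSION

For $\log2<r\le1$, the degree-two code of [3] already recovers more than $1-e^{-r}$. Theorem 1 shows that no real-time scheme keeps any part of this gain, however the code and decoder are redesigned. With a sublinear buffer, coding begins to help only at $z=1-1/e$, in place of $z=\frac12$.

The same holds for the mean recovery time $\int_0^\infty(1-z(r))\,dr$. LT codes with unrestricted storage bring it down to about $0.787$ [8]. Every nonconstant $v\in\mathcal V$, however, satisfies $1=(\int -v')^2\le F(v)\int v$. So no curve achieved by a real-time scheme improves on the uncoded value $1$.

Our outer bounds hold for $L=1$, the setting of [3], and for sublinear buffers they are attained there when $r\le1$ or $r\ge4$. For $1<r<4$ our matching codes need $L\to\infty$, and performance is counted in symbols, not in whole packets. We do not know the optimum in that range for $L=1$.

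Two further questions remain open. One is the least load for full recovery with a buffer of $\beta k$ symbols. The other is the performance of decoders that are not value-blind over a fixed alphabet.
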